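# A Short Proof of the Epi-Convergence of Lossy Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossy likelihood $Q_\theta(B(X_1^n,D))$ is the probability that a string drawn from $Q_\theta$ reproduces the data $X_1^n$ with distortion at most $D$. Harrison (2003) proved an almost sure epi-convergence theorem for

$$-\frac1n\log Q_\theta(B(X_1^n,D))$$

when the source is stationary and ergodic and the $Q_\theta$ satisfy a one-sided mixing condition. We give a short proof of the full theorem. The epi-lim inf bound and the lower semicontinuity of the limit both come from one finite-sample inequality, and the subadditive ergodic theorem is not needed.

## 1 Introduction

Suppose that a source $(X_n)_{n\ge1}$ is to be compressed with distortion at most $D$, using a random codebook drawn from one of the distributions $\{Q_\theta\}_{\theta\in\Theta}$. The idealized code length per symbol for $X_1^n:=(X_1,\dots,X_n)$ is

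$$-\frac1n\log Q_\theta(B(X_1^n,D)), \tag{1.1}$$

where $B(X_1^n,D)$ is the set of acceptable reproductions. Minimizing (1.1) over $\theta$ is the lossy counterpart of maximum likelihood estimation. For background, see Harrison and Kontoyiannis (2002) [4] and Harrison (2003) [3].

The mode of convergence suited to such minimization problems is epi-convergence. Write $O(\theta,\epsilon)$ for an open ball in a metric space $\Theta$. For functions $f_n:\Theta\to[-\infty,\infty]$, put

$$\begin{aligned}
\operatorname*{epi-lim\,inf}_{n\to\infty} f_n(\theta)&:=\sup_{\epsilon>0}\,\liminf_{n\to\infty}\inf_{\theta'\in O(\theta,\epsilon)}f_n(\theta'),\\
\operatorname*{epi-lim\,sup}_{n\to\infty} f_n(\theta)&:=\sup_{\epsilon>0}\,\limsup_{n\to\infty}\inf_{\theta'\in O(\theta,\epsilon)}f_n(\theta').
\end{aligned}$$

When the two agree, their common value is the epi-limit.

Harrison (2003) [2] identified the almost sure (a.s.) epi-limit of (1.1), and we know of no other proof in the same generality. The difficult part is the lower bound, for which he uses Kingman's subadditive ergodic theorem [7]. For memoryless $Q_\theta$ the relevant log moment generating functions are additive. That is the setting of Harrison and Kontoyiannis (2008) [5], and general epi-convergence theorems for additive functionals are given by Korf and Wets (2001) [8] and Choirat, Hess and Seri (2003) [1].

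Here we bound (1.1) from below, throughout a neighborhood of $\theta$ and before passing to any limit, by a sliding average of a single bounded function. Apart from elementary measure theory and topology, we then need only the bounded case of Birkhoff's theorem.

**Proposition 1.1** (Birkhoff). *If $(X_n)_{n\ge1}$ is stationary and ergodic and $h$ is a bounded measurable function of $k$ source symbols, then*

$$\frac1n\sum_{i=0}^{n-k}h(X_{i+1}^{i+k})\to Eh(X_1^k)\quad\text{a.s.}$$

The ingredients have earlier sources. Averaging a block decomposition over all its offsets is a standard device for subadditive sequences, where it gives the easy half of Kingman's theorem. It appears, for example, in the proof of Lemma 2.6 of Jäger and Keller (2012) [6]. Monotone convergence over shrinking balls goes back to Wald (1949) [10]. That step, Chebyshev's inequality and a countable subcover are also used in [2], and our upper bound is Harrison's argument in condensed form. Our contribution is the reduction of both the lower bound and the semicontinuity to the single inequality (3.4).

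## 2 Main Results

The assumptions are those of [2]. The alphabets $(S,\mathcal S)$ and $(T,\mathcal T)$ are standard measurable spaces, and $\rho:S\times T\to[0,\infty)$ is product measurable. The source $(X_n)_{n\ge1}$ takes values in $S$, is stationary and ergodic, and has a complete distribution $P$. The parameter space $\Theta$ is a separable metric space. Each $Q_\theta$ is the distribution of a stationary $T$-valued sequence $(Y_n)_{n\ge1}$, with $n$th marginal $Q_{\theta,n}$. Expectations under $P$ and $Q_\theta$ are written $E$ and $E_\theta$.

One of two continuity conditions is required. The first is

$$\theta_m\to\theta\ \text{ implies }\ Q_{\theta_m,n}\to Q_{\theta,n}\text{ setwise, for every }n. \tag{2.1}$$

The second is that $T$ is a separable metric space with its Borel $\sigma$-algebra, every $\rho(x,\cdot)$ is continuous, and

$$\theta_m\to\theta\ \text{ implies }\ Q_{\theta_m,n}\to Q_{\theta,n}\text{ weakly, for every }n. \tag{2.2}$$

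The mixing condition asks for a finite $C(\theta)\ge1$ and an integer $d(\theta)\ge1$ such that

$$Q_\theta(A\cap B)\le C(\theta)Q_\theta(A)Q_\theta(B),\qquad A\in\sigma(Y_1^k),\quad B\in\sigma(Y_{k+d(\theta)}^\infty),\quad k\ge1, \tag{2.3}$$

and

$$C(\cdot)\text{ and }d(\cdot)\text{ are bounded on some neighborhood of each point of }\Theta. \tag{2.4}$$

For a fixed $D\in\mathbb R$, let

$$\rho_n(x_1^n,y_1^n):=\frac1n\sum_{t=1}^n\rho(x_t,y_t),\qquad B(x_1^n,D):=\{y_1^n:\rho_n(x_1^n,y_1^n)\le D\},$$

$$L_n(\theta,x_1^n):=-\frac1n\log Q_\theta(B(x_1^n,D)),\qquad \Lambda_n(\theta,\lambda):=\frac1nE\log E_\theta e^{\lambda n\rho_n(X_1^n,Y_1^n)},$$

$$\Lambda_\infty(\theta,\lambda):=\limsup_{n\to\infty}\Lambda_n(\theta,\lambda),\qquad \Lambda_\infty^*(\theta):=\sup_{\lambda\le0}\,[\lambda D-\Lambda_\infty(\theta,\lambda)].$$

No moment conditions are imposed, so the last four quantities may be infinite. Finally, let

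$$\Theta_{\lim}:=\Big\{\theta:\limsup_{n\to\infty}L_n(\theta,X_1^n)\le\Lambda^*_\infty(\theta)\text{ a.s.}\Big\},\qquad \Theta_r:=\{\theta:\Lambda^*_\infty(\theta)<r\}.$$

**Theorem 2.1** (Harrison [2, Theorem 2.1]). *The function $\Lambda^*_\infty$ is lower semicontinuous, and*

$$\operatorname{Prob}\Big\{\operatorname*{epi-lim\,inf}_{n\to\infty}L_n(\theta,X_1^n)\ge\Lambda^*_\infty(\theta),\quad\forall\theta\in\Theta\Big\}=1. \tag{2.5}$$

*If, in addition, $\Theta_{\lim}\cap\Theta_r$ is dense in $\Theta_r$ for every $r<\infty$, then*

$$\operatorname{Prob}\Big\{\operatorname*{epi-lim}_{n\to\infty}L_n(\theta,X_1^n)=\Lambda^*_\infty(\theta),\quad\forall\theta\in\Theta\Big\}=1. \tag{2.6}$$

The proof in [2] computes the exact limit of a supremum of log moment generating functions over a ball, then shrinks the ball and optimizes over $\lambda$. We instead fix a level $r<\Lambda^*_\infty(\theta)$ and choose one $\lambda$, one block length and one ball that together exceed it. This removes the following steps of [2, Section 3.1]:

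- the subadditive ergodic theorem, the auxiliary truncated distortions to which it is applied, and the passage back to $\rho_n$;
- the proof that $\Lambda_n$ converges;
- the interchanges of the limit in $\epsilon$ with the limit in $n$ and with the supremum over $\lambda$;
- the concavity arguments that allow $\lambda$ to be restricted to the rationals;
- the separate proof of lower semicontinuity.

The one ergodic theorem that remains is itself a special case of Theorem 2.1. Let $T$ and $\Theta$ be single points and let $\rho(x,y)=f(x)$ be bounded. For $D<Ef(X_1)$ we have $\Lambda^*_\infty=\infty$, and (2.5) says that a.s. $n^{-1}\sum_{t\le n}f(X_t)>D$ eventually. Applying this to $f$ and to $\sup f-f$, with the process of sliding $k$-blocks as the source, recovers Proposition 1.1.

### 2.1 Growing mixing constants

Because the proof uses one block length at a time, the mixing constants may depend on that length. The resulting condition is a locally uniform form of *upper decoupling*; see Raquépas (2022) [9] and the references there.

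**Proposition 2.2.** *Theorem 2.1 remains true if (2.3) and (2.4) are replaced by the following condition. For each $\theta$ there are $\delta>0$, finite constants $C_k\ge1$ and integers $d_k\ge1$, with $\log C_k+d_k=o(k)$, such that*

$$Q_{\theta'}(A\cap B)\le C_kQ_{\theta'}(A)Q_{\theta'}(B)$$

*for all $\theta'\in O(\theta,\delta)$, $k\ge1$, $A\in\sigma(Y_1^k)$ and $B\in\sigma(Y_{k+d_k}^\infty)$.*

### 2.2 Example: a Bayesian mixture

The condition in Proposition 2.2 is strictly weaker than the original one. Let $Q:=\int_0^1\mu_p\,dp$, where $\mu_p$ is i.i.d. Bernoulli$(p)$. A string $y_1^k$ with $s$ ones has

$$\mu_p(y_1^k)\le\binom ks^{-1}=(k+1)Q(y_1^k).$$

So for $A\in\sigma(Y_1^k)$ and $B\in\sigma(Y_{k+1}^\infty)$,

$$Q(A\cap B)=\int_0^1\mu_p(A)\mu_p(B)\,dp\le(k+1)Q(A)Q(B),$$

and we can take $C_k=k+1$ and $d_k=1$. If $A$ and $B$ each prescribe a run of $k$ ones, however, then $Q(A\cap B)/[Q(A)Q(B)]=(k+1)^2/(2k+1)$ whatever the gap between the runs. Thus (2.3) fails.

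## 3 Proof of Theorem 2.1

For $\lambda\le0$, which we suppress in the notation, define

$$g_n(\theta,x_1^n):=-\log E_\theta e^{\lambda n\rho_n(x_1^n,Y_1^n)}\in[0,\infty).$$

This function is continuous in $\theta$, and its infimum over a ball in $\Theta$ is measurable in $x_1^n$. The Appendix checks these two routine facts. Chebyshev's inequality and the definition of $\Lambda_\infty$ give, respectively,

$$L_n(\theta,x_1^n)\ge\lambda D+\frac1ng_n(\theta,x_1^n), \tag{3.1}$$

$$\lambda D-\Lambda_\infty(\theta,\lambda)=\liminf_{n\to\infty}E\Big[\lambda D+\frac1ng_n(\theta,X_1^n)\Big]. \tag{3.2}$$

### 3.1 Proof: Lower bound

**Lemma 3.1.** *If $Q_\theta$ satisfies (2.3) with constants $C$ and $d$, then for all $n\ge k\ge1$ and all $x_1^n$,*

$$(k+d)\,g_n(\theta,x_1^n)\ge\sum_{i=0}^{n-k}\big[g_k(\theta,x_{i+1}^{i+k})-\log C\big].$$

*Proof.* Put $F_i:=\exp\big(\lambda\sum_{t=i+1}^{i+k}\rho(x_t,Y_t)\big)$. By stationarity, $-\log E_\theta F_i=g_k(\theta,x_{i+1}^{i+k})$. Split $\{0,\dots,n-k\}$ into its $k+d$ residue classes modulo $k+d$, some of which may be empty. Within a class $I$, the blocks $\{i+1,\dots,i+k\}$ are disjoint and separated by gaps of length $d$. Hence

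$$E_\theta e^{\lambda n\rho_n(x_1^n,Y_1^n)}\le E_\theta\prod_{i\in I}F_i\le\prod_{i\in I}\big(C\,E_\theta F_i\big).$$

The first inequality drops factors $e^{\lambda\rho(x_t,Y_t)}\le1$. The second repeatedly splits off the leftmost block, using stationarity and (2.3). Here (2.3) passes from indicators to nonnegative functions by writing $F=\int_0^\infty\mathbf 1\{F>s\}\,ds$. Take $-\log$ and add over the $k+d$ classes. $\square$

**Lemma 3.2.** *If $r\in\mathbb R$ and $\Lambda^*_\infty(\theta)>r$, then $\theta$ has an open neighborhood $U$ such that*

$$\Lambda^*_\infty>r\ \text{ on }U\qquad\text{and}\qquad\liminf_{n\to\infty}\inf_{\theta'\in U}L_n(\theta',X_1^n)>r\quad\text{a.s.}$$

*Proof.* By (2.4), a single pair $C,d$ serves in (2.3) throughout some ball $O(\theta,\delta)$. Choose $\lambda\le0$ with $\lambda D-\Lambda_\infty(\theta,\lambda)>r$. By (3.2), we can fix $k$ so large that

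$$\lambda D+\frac{Eg_k(\theta,X_1^k)-\log C}{k+d}>r, \tag{3.3}$$

where the left side may be $+\infty$. By continuity, the nonnegative bounded functions

$$h_j:=\min\Big\{j,\ \inf_{\theta'\in O(\theta,\delta/j)}g_k(\theta',\cdot)\Big\},\qquad j\ge1,$$

increase to $g_k(\theta,\cdot)$. Monotone convergence therefore lets us fix $j$ with

$$a:=\lambda D+\frac{Eh_j(X_1^k)-\log C}{k+d}>r.$$

Let $U:=O(\theta,\delta/j)$. For every realization of the source, every $\theta'\in U$ and every $n\ge k$, Lemma 3.1 gives

$$\lambda D+\frac1ng_n(\theta',X_1^n)\ \ge\ A_n:=\lambda D+\frac1n\sum_{i=0}^{n-k}\frac{h_j(X_{i+1}^{i+k})-\log C}{k+d}. \tag{3.4}$$

The right side does not involve $\theta'$. By stationarity $EA_n\to a$, so (3.2) gives $\Lambda^*_\infty\ge a$ on $U$. By Proposition 1.1, $A_n\to a$ a.s., so (3.1) gives $\liminf_n\inf_{\theta'\in U}L_n(\theta',X_1^n)\ge a$ a.s. $\square$

Lemma 3.2 shows that every set $\{\Lambda^*_\infty>r\}$ is open, so $\Lambda^*_\infty$ is lower semicontinuous.

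Since $\Theta$ is a separable metric space, for each rational $r$ countably many of the neighborhoods from Lemma 3.2 cover $\{\Lambda^*_\infty>r\}$. Discard the countably many null sets attached to the selected pairs $(r,U)$. Now take any remaining realization, any $\theta$ and any rational $r<\Lambda^*_\infty(\theta)$. Some $U$ selected for $r$ contains a ball about $\theta$, so

$$\operatorname*{epi-lim\,inf}_{n\to\infty}L_n(\theta,X_1^n)\ge\liminf_{n\to\infty}\inf_{\theta'\in U}L_n(\theta',X_1^n)>r.$$

Letting $r\uparrow\Lambda^*_\infty(\theta)$ proves (2.5).

### 3.2 Proof: Upper bound

For each rational $r$, take a countable dense subset $G_r$ of $\Theta_{\lim}\cap\Theta_r$. By hypothesis, $G_r$ is dense in $\Theta_r$. Outside a single null set, $\limsup_nL_n(\theta',X_1^n)<r$ for all rational $r$ and all $\theta'\in G_r$.

Take any such realization, any $\theta$ with $\Lambda^*_\infty(\theta)<\infty$ and any rational $r>\Lambda^*_\infty(\theta)$. Every ball about $\theta$ meets $G_r$, so

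$$\operatorname*{epi-lim\,sup}_{n\to\infty}L_n(\theta,X_1^n)\le r.$$

Thus the epi-lim sup is at most $\Lambda^*_\infty(\theta)$, a bound that is trivial when $\Lambda^*_\infty(\theta)=\infty$. Together with (2.5), this proves (2.6). $\square$

## 4 Proof of Proposition 2.2

After a shift, each use of mixing in Lemma 3.1 separates a function of $Y_1^k$ from a function of $Y_{k+d}^\infty$. So for each $k$ the lemma holds throughout $O(\theta,\delta)$ with $C_k,d_k$ in place of $C,d$. Since $\log C_k+d_k=o(k)$, inequality (3.3) also holds with these constants once $k$ is large. From that point on $k$ is fixed, and the rest of Section 3 applies unchanged. $\square$

## A Appendix

We verify the continuity and measurability used in Section 3. For $\lambda\le0$, the integrand $e^{\lambda n\rho_n(x_1^n,\cdot)}$ is measurable with values in $(0,1]$, and in the setting of (2.2) it is continuous. Under either (2.1) or (2.2), its $Q_\theta$-expectation is therefore positive and continuous in $\theta$. Hence $g_n(\cdot,x_1^n)$ is finite and continuous.

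By Tonelli's theorem, $g_n(\theta,\cdot)$ is measurable. By continuity, the infimum of $g_n$ over a ball in $\Theta$ equals its infimum over a fixed countable dense subset of that ball, so it is measurable too.

Each event asserted to have probability one was shown to contain a measurable set of probability one. This suffices because $P$ is complete.
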